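# Win Revisited: Sharp Momentum and Batch-Size Conditions for Accelerated AdamW and Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2024) proved that Win-accelerated AdamW and Adam find an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ stochastic gradients. Their theorem requires $\beta_1=\mathcal O(b\epsilon^2)$, where $b$ is the batch size and $\beta_1,\beta_2$ are the weights of the new gradient in the two moments. Under the same smoothness and noise assumptions, we show that the right condition is
$$\min\{\beta_1,\beta_2\}=\mathcal O(b^2\epsilon).$$
It is sufficient, and without it no stepsize schedule succeeds, even on convex problems. For fixed moment parameters, the smallest admissible batch size is therefore $\Theta(\epsilon^{-1/2})$ instead of $\Theta(\epsilon^{-2})$. We also reduce the factor $\kappa^{2.5}\gamma^{1.5}$ in the leading term of the complexity to $\kappa^2$, where $\kappa$ bounds the condition number of the preconditioner and $\gamma$ is the ratio of Win's two stepsizes. For the expected gradient norm at the smallest admissible batch size, this factor becomes a universal constant. The results are dimension-free and also cover Win2 and vanilla Adam.

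**Keywords:** Adaptive Gradient Algorithms, Nesterov Acceleration, Nonconvex Optimization, Batch Size, Lower Bounds

## 1. Introduction

Training a deep network amounts to solving a stochastic nonconvex problem
$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_{\zeta\sim\mathcal D}[f(x;\zeta)],\tag{1}$$
most often with Adam (Kingma and Ba, 2015) or AdamW (Loshchilov and Hutter, 2019). The Win method of Zhou et al. (2024) adds to these optimizers a second sequence whose stepsize is $\gamma$ times larger.

Let $L$ be the smoothness constant, $\sigma^2$ the gradient variance and $\Delta$ the initial gap. Let $c_\infty$ bound the gradient coordinates, let $\nu$ be the stabilizer, and put $\kappa=(1+c_\infty^2/\nu)^{1/2}$. The main theorem of Zhou et al. (2024) states that
$$\beta_1=\mathcal O\Big(\frac{b\epsilon^2}{\kappa\sigma^2}\Big)\quad\text{yields the complexity}\quad\mathcal O\Big(\frac{\kappa^{2.5}\gamma^{1.5}\sigma^2L\Delta}{\epsilon^4}\Big).\tag{2}$$

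Their experiments keep the default moment parameters, which in this convention are $\beta_1=0.1$ and $\beta_2=0.001$. For fixed parameters, (2) needs $b=\Omega(\epsilon^{-2})$, so that each minibatch gradient is already accurate to order $\epsilon$. Some restriction is unavoidable, since Adam can diverge (Reddi et al., 2018). We therefore ask "*for which moment parameters and batch sizes does Win reach accuracy $\epsilon$?*"

**Contributions:** We answer this question up to constants.

Firstly, we prove that the noise leaves a residual gradient of order $\min\{\beta_1,\beta_2\}/b^2$, whereas the analysis behind (2) gives $\sqrt{\beta_1/b}$. The leading term of our complexity is $\mathcal O(\kappa^2\sigma^2L\Delta/\epsilon^4)$, uniformly in $\gamma$.

Secondly, we prove a matching lower bound on the residual. It holds at every iteration and for all schedules of stepsizes and weight decay. Table 1 lists the resulting thresholds.

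Finally, we extend both results to Win2.

**Table 1:** Conditions for reaching accuracy $\epsilon$ on nonconvex problems, with the problem constants fixed.

| Held fixed | Earlier sufficient condition | Necessary and sufficient (this work) |
|---|---|---|
| $\beta_1,\beta_2$ | $b=\Omega(\epsilon^{-2})$ (Zaheer et al., 2018; Zhou et al., 2024) | $b=\Omega(\epsilon^{-1/2})$ |
| $b,\beta_2$ | $\beta_1=\mathcal O(\epsilon^2)$ (Zhou et al., 2024; Li et al., 2025) | $\beta_1=\mathcal O(\epsilon)$ |
| $b,\beta_1$ | $\beta_2=\mathcal O(\epsilon^2)$ (Zhang et al., 2024) | $\beta_2=\mathcal O(\epsilon)$ |

## 2. Related Work

Nonconvex analyses of Adam control the correlation between its numerator and denominator in three ways.

- Zaheer et al. (2018) use large batches. Without momentum, they bound the residual squared gradient by $\mathcal O(1/b)$.
- Guo et al. (2021), Zhou et al. (2024) and Li et al. (2025) take $\beta_1$ of order $\epsilon^2$. So do Kim and Fan (2026) in the finite-variance case.
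- Défossez et al. (2022) and Jin et al. (2026) take $\beta_2=1/T$ for a run of $T$ steps, and Zhang et al. (2024) take $\beta_2$ of order $\epsilon^2$. For fixed small $\beta_2$, Zhang et al. (2026) prove convergence to a neighborhood of stationarity.

Several of these works avoid bounded gradients or smoothness of individual samples. We keep both assumptions from Zhou et al. (2024), and our proof uses both.

The closest results on the size of the residual concern strongly convex problems. Dereich and Jentzen (2024) identify the limits of Adam as zeros of an averaged vector field. Dereich et al. (2025) obtain errors of first order in $1/b$ and in $\beta_2$, and identify asymmetry of the noise as the obstruction. We borrow the idea of studying the update at a frozen iterate. To our knowledge, the rate $b^{-2}$, its finite-time nonconvex form and the matching lower bound are new, even for Adam.

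Our hard instance uses the skewed noise of Reddi et al. (2018). Wang and Klabjan (2022) showed that divergence can persist with large batches. The factor $b^{-2}$ comes from the replacement method of Lindeberg (1922).

## 3. Weight-decay-Integrated Nesterov Acceleration

Sec. 3.1 recalls the algorithm. Sec. 3.2 gives the upper bound, and Sec. 3.3 shows that its residual is sharp.

### 3.1 Win-Accelerated AdamW and Adam

Products, quotients and roots of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Let $\mathcal B_0,\mathcal B_1,\dots$ be independent batches of $b$ i.i.d. samples, and let $g(x;\mathcal B)=\frac1b\sum_{\zeta\in\mathcal B}\nabla f(x;\zeta)$. Algorithm 1 of Zhou et al. (2024) starts from $y_0=x_0$, $m_0=g_0$, $v_0=g_0^2$ and iterates
$$\begin{gathered}
g_k=g(y_k;\mathcal B_k),\qquad m_k=(1-\beta_1)m_{k-1}+\beta_1g_k,\qquad v_k=(1-\beta_2)v_{k-1}+\beta_2g_k^2,\\
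s_k=\sqrt{v_k+\nu},\qquad u_k=\frac{m_k}{s_k},\qquad x_{k+1}=\frac{x_k-\eta_ku_k}{1+\lambda_k\eta_k},\qquad y_{k+1}=\frac{\gamma x_{k+1}+y_k-\gamma\eta_ku_k}{1+\gamma+\gamma\lambda_k\eta_k}.
\end{gathered}\tag{3}$$
Throughout, $\beta_1,\beta_2\in(0,1)$, $\nu>0$ and $\gamma\ge1$. The stepsizes $\eta_k>0$ and weight decays $\lambda_k\ge0$ are deterministic. If $\gamma=1$, then $y_k=x_k$. If also $\lambda_k=0$, then (3) is Adam without bias correction.

### 3.2 Convergence Analysis

**Assumption 1 ($L$-smoothness)** Every $f(\cdot;\zeta)$ has an $L$-Lipschitz gradient.

**Assumption 2 (Unbiased and bounded gradient estimation)** For all $x$, we have $\mathbb E\nabla f(x;\zeta)=\nabla F(x)$, $\mathbb E\|\nabla f(x;\zeta)-\nabla F(x)\|^2\le\sigma^2$, and $\|\nabla f(x;\zeta)\|_\infty\le c_\infty$ almost surely.

Let $F(x_0)-\inf F\le\Delta$, with $L,\Delta,\sigma,c_\infty>0$. Zhou et al. (2024) measure stationarity through the dynamic loss $F_k(x)=F(x)+\frac{\lambda_k}2\langle x,s_kx\rangle$. We bound the gradients of both $F_k$ and $F$.

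Define $c=(c_\infty^2+\nu)^{1/2}=\kappa\sqrt\nu$, $\sigma_\infty=\min\{\sigma,c_\infty\}$, and
$$\bar\beta=\frac{\beta_1\beta_2}{\beta_1+\beta_2-\beta_1\beta_2},\qquad B=\frac{\bar\beta\,c_\infty\sigma_\infty\sigma}{b^2\nu},\qquad\theta=\frac{\kappa\sigma_\infty^2}{b\nu},\qquad\Lambda^2=\sum_{k\ge0}(k+1)\lambda_k^2 .$$
The quantity $B$ will be the residual. Note that $\frac12\min\{\beta_1,\beta_2\}\le\bar\beta\le\min\{\beta_1,\beta_2\}$.

We allow any weight decay with $\Lambda<\infty$. This includes the schedule $\lambda_k=\lambda(1-\mu)^k$ of Zhou et al. (2024), where $\mu=\beta_2c_\infty^2/\nu\le1$ and $\Lambda\le\lambda/\mu$. With the convention $1/0=\infty$, put
$$\bar\eta=\min\Big\{\frac{\beta_1\sqrt\nu}{160(1+\theta)L},\ \frac{L}{c\Lambda^2},\ \frac{\Delta}{c\Lambda^2\|x_0\|^2}\Big\},\qquad
\mathcal E=\frac{\sqrt\nu\,\Delta}{\eta T}+\frac{L\eta\sigma^2}{b\sqrt\nu}+\frac{\sigma^2}{b\beta_1T}.$$
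The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. The next theorem is proved in Appendix C.1.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\bar\beta\theta\le1/8$ and $\eta_k=\eta\le\bar\eta$. For all $\gamma\ge1$ and $T\ge1$, the iterates (3) have the following properties.*

**a)** *The gradients satisfy*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\big[\|\nabla F(x_k)\|^2+\|\nabla F_k(x_k)\|^2\big]\lesssim\kappa\mathcal E+\kappa^2B^2 .$$

**b)** *If also $b\ge\sigma^2/\nu$, $\beta_2T\ge\kappa^2$ and $\kappa\mathcal E+\kappa^2B^2\le\nu$, then*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\big[\|\nabla F(x_k)\|+\|\nabla F_k(x_k)\|\big]\lesssim\sqrt{\mathcal E}+B .$$

**c)** *The first moment and the two sequences satisfy*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\Big[\|m_k-\nabla F(y_k)\|^2+\frac\nu{\eta^2}\big(\|x_{k+1}-x_k\|^2+\|y_k-x_k\|^2\big)\Big]\lesssim\mathcal E+\kappa B^2+\frac{\beta_1\sigma^2}b .$$

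**d)** *There is a universal $C$ such that, if $B\le\epsilon/(C\kappa)$, suitable $\eta$ and $T$ make the left side of a) at most $\epsilon^2$. The stochastic gradient complexity is*
$$Tb\lesssim\frac{\kappa^2\sigma^2L\Delta}{\epsilon^4}+\frac\kappa{\epsilon^2}\Big(\frac{b\sqrt\nu\,\Delta}{\bar\eta}+\frac{\sigma^2}{\beta_1}\Big)+b .$$

To compare with (2), fix the problem constants and $\Lambda$. The last two terms in d) are then $\mathcal O(b/(\beta_1\epsilon^2))$. They are of lower order whenever $\beta_1/(b\epsilon^2)\to\infty$, which is the range excluded by (2). The side condition $\bar\beta\theta\le1/8$ is automatic for small $\epsilon$, because $(\bar\beta/b)^2\le\bar\beta/b^2=\mathcal O(\epsilon)$.

Zhou et al. (2024) also conclude that $m_k$ estimates the gradient to accuracy $\mathcal O(\epsilon)$. Part c) recovers this in their range of $\beta_1$. It cannot extend further, since the term $\beta_1\sigma^2/b$ already appears for $F\equiv0$ with additive noise. Theorem 1 shows that the iterates become stationary even when $m_k$ is a poor estimate.

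### 3.3 Sharpness of the Convergence Condition

Let
$$\hat\sigma=\min\{\sigma_\infty,\sqrt{b\nu}\},\qquad\hat c=\min\{c_\infty,\sqrt b\,\hat\sigma\},\qquad\hat B=\frac{\bar\beta\,\hat c\,\hat\sigma\sigma}{b^2\nu}.$$
Then $\hat B=B$ for $b\ge b_0:=\max\{\sigma_\infty^2/\nu,\ c_\infty^2/\sigma_\infty^2\}$. For every $b$, we have $\hat c\hat\sigma\ge\min\{\sigma_\infty^2,\nu\}$.

**Theorem 2** *For all $L,\Delta,\sigma,c_\infty,\nu,\beta_1,\beta_2$ and $b$, there is a convex instance satisfying Assumptions 1 and 2, with $x_0=0$ and $F(0)-\inf F\le\Delta$, that has the following property. For every $\gamma$, all schedules $(\eta_k)$ and $(\lambda_k)$, and every $k\ge0$,*
$$\min\big\{\mathbb E\|\nabla F(x_k)\|,\ \mathbb E\|\nabla F_k(x_k)\|\big\}\gtrsim\min\{\hat B,\sqrt{L\Delta}\}.$$

The proof is in Appendix C.2. For large batches, the residual in Theorem 1 b) is thus sharp in all its parameters.

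Call $(\beta_1,\beta_2,b)$ *$\epsilon$-admissible* if some stepsizes and some $T$ guarantee $\frac1T\sum_{k<T}\mathbb E\|\nabla F(x_k)\|\le\epsilon$ on every instance with the given constants.

**Corollary 3** *Fix $L,\Delta,\sigma,c_\infty,\nu$, a bound on $\|x_0\|$, and a weight decay schedule with $\Lambda<\infty$.*

**a)** *There are $C_1,C_2>0$, depending only on these data, such that the following holds for all small $\epsilon$. A triple is $\epsilon$-admissible if $\min\{\beta_1,\beta_2\}\le C_1b^2\epsilon$, and is not if $\min\{\beta_1,\beta_2\}\ge C_2b^2\epsilon$.*

**b)** *Fix also $\beta_1$ and $\beta_2$. For all small $\epsilon$, the least admissible batch size satisfies*
$$b\asymp\sqrt{\frac{\min\{\beta_1,\beta_2\}\,c_\infty\sigma_\infty\sigma}{\nu\epsilon}},$$
*and a batch size of this order achieves $Tb\lesssim\sigma^2L\Delta/\epsilon^4$.*

The last bound is the complexity of SGD (Ghadimi and Lan, 2013). It has no factor depending on $c_\infty$, $\nu$, $\gamma$ or $d$.

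## 4. Extension to Win2

Win2 (Zhou et al., 2024, Algorithm 2) keeps the updates (3), but evaluates $g_k=g(z_k;\mathcal B_k)$ on a third sequence. With $z_0=x_0$ and $\gamma_z\ge1$, this sequence is
$$z_{k+1}=\frac{x_{k+1}+\gamma^{-1}y_{k+1}+\gamma_z^{-1}z_k-\eta_ku_k}{1+\gamma^{-1}+\gamma_z^{-1}+\lambda_k\eta_k}.\tag{4}$$

**Theorem 4** *Theorems 1 and 2 and Corollary 3 hold for Win2-accelerated AdamW and Adam, with $z_k$ in place of $y_k$ and with constants independent of $\gamma$ and $\gamma_z$.*

## 5. Conclusion

The condition $\beta_1=\mathcal O(b\epsilon^2)$ in the convergence theorem for Win can be replaced by $\min\{\beta_1,\beta_2\}=\mathcal O(b^2\epsilon)$, and no weaker condition suffices. Two limitations of the original theorem remain. The weight decay must vanish over time, and the range of $\epsilon$ in which the bounds are informative shrinks with $\nu$. We also do not claim that the factor $\kappa^2$ in Theorem 1 d) is optimal.

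---

Appendix A fixes notation and Appendix B states three lemmas. Appendix C derives the main results from them, and Appendix D proves the lemmas.

## Appendix A. Notations

For $1\le j\le k$, let $\alpha_{kj}=\beta_1(1-\beta_1)^{k-j}$, and let $\alpha_{k0}=(1-\beta_1)^k$. Define $w_{kj}$ in the same way from $\beta_2$. Both vanish for $j>k$ and sum to one over $j$. Then $m_k=\sum_j\alpha_{kj}g_j$ and $v_k=\sum_jw_{kj}g_j^2$. Summing geometric series gives
$$\sum_{k\ge j}\alpha_{kj}w_{kj}=\bar\beta\quad(j\ge1),\qquad\sum_{j=1}^k\alpha_{kj}w_{kj}=\bar\beta(1-\alpha_{k0}w_{k0})\ge\bar\beta(1-\alpha_{k0}).\tag{5}$$

Put
$$h_k=\nabla F(y_k),\qquad\xi_k=g_k-h_k,\qquad n_k=\sum_{j=1}^k\alpha_{kj}\xi_j,\qquad r_k=m_k-h_k-n_k,$$
$$e_k=y_k-x_k,\qquad p_k=x_{k+1}-x_k=-\eta_k(u_k+\lambda_kx_{k+1}).$$
For a random sequence $(a_k)$, write $\|a\|_T^2=\sum_{k=0}^{T-1}\mathbb E\|a_k\|^2$. Set $H=\|h\|_T$, $D=\|p\|_T$, $N=\|n\|_T$, $R=\|r\|_T$, and
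$$W=\sum_{k<T}\mathbb E\Big\langle h_k,\frac{h_k}{s_k}\Big\rangle,\qquad\Gamma=\sum_{k<T}\mathbb E\Big\langle h_k,\frac{n_k}{s_k}\Big\rangle,\qquad Y=\frac1T\sum_{k<T}\mathbb E\|h_k\|.$$
These are finite by Assumption 2. Each coordinate of $s_k$ lies in $[\sqrt\nu,c]$, so $H^2\le cW$.

We use three classical inequalities (see Boucheron et al., 2013).

- *Rosenthal:* independent centered $X_i$ satisfy $\mathbb E(\sum_iX_i)^6\lesssim(\sum_i\mathbb EX_i^2)^3+\sum_i\mathbb EX_i^6$.
- *Efron–Stein:* a function $V$ of independent variables satisfies $\operatorname{Var}V\le\frac12\sum_j\mathbb E(V-V^{(j)})^2$, where $V^{(j)}$ uses an independent copy of the $j$-th variable.
- *Paley–Zygmund:* $X\ge0$ satisfies $\mathbb P(X\ge\frac12\mathbb EX)\ge(\mathbb EX)^2/(4\mathbb EX^2)$.

## Appendix B. Auxiliary Lemmas

The first lemma removes the dependence on $\gamma$.

**Lemma 5** *We have $\sum_{k=0}^T\mathbb E\|e_k\|^2\le D^2$ and $\sum_{k<T}\mathbb E\|y_{k+1}-y_k\|^2\le9D^2$.*

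The second computes the bias caused by one batch.

**Lemma 6** *Let $a>0$, $w\in(0,1]$ and $h\in\mathbb R$. Let $\xi$ be the mean of $b$ independent copies of a centered variable $Z$ with $|Z|\le\ell$. Then*
$$\Big|\mathbb E\frac{\xi}{\sqrt{a+w(h+\xi)^2}}\Big|\le\frac w{a^{3/2}}\Big(\frac{|h|\,\mathbb EZ^2}b+\frac{\mathbb E|Z|^3}{2b^2}\Big),\tag{6}$$
$$\mathbb E\frac\xi{\sqrt{a+w\xi^2}}\le-\frac w{2a^{3/2}b^2}\Big[\mathbb EZ^3-\frac8a\Big(\frac{\mathbb EZ^2}b+\frac{\ell^2}{b^2}\Big)\mathbb E|Z|^3\Big].\tag{7}$$

The third transfers (6) to the trajectory.

**Lemma 7** *Under Assumptions 1 and 2,*
$$|\Gamma|\le\frac{3LDN}{\beta_1\sqrt\nu}+\frac{3L\sigma_\infty HD}{\beta_1\nu\sqrt b}+\frac{\bar\beta\sigma_\infty^2H^2}{b\nu^{3/2}}+\frac{BTY}{\sqrt\nu}.$$

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 1

**Proof** Define
$$\tau=\frac{L\eta}{\beta_1\sqrt\nu}\le\frac1{160(1+\theta)},\qquad A=\frac{T\mathcal E}{\sqrt\nu},\qquad Q=\frac{LD^2}{\beta_1\eta},\qquad P=\Lambda(\|x_0\|+D).$$
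Note that $L^2D^2=\beta_1^2\tau\sqrt\nu\,Q$.

*Step 1: preliminary bounds.* The $\xi_j$ are martingale differences with $\mathbb E\|\xi_j\|^2\le\sigma^2/b$. Hence $N^2\le T\beta_1\sigma^2/b$.

Next, $r_0=\xi_0$ and $r_{k+1}=(1-\beta_1)(r_k+h_k-h_{k+1})$. Unrolling this recursion and using Minkowski's inequality and Lemma 5 gives
$$R\le\frac\sigma{\sqrt{b\beta_1}}+\frac{3LD}{\beta_1}.$$

For $k<T$, both $\mathbb E\|x_k\|^2$ and $\mathbb E\|x_{k+1}\|^2$ are at most $(k+1)(\|x_0\|+D)^2$. So the sequences $(\lambda_kx_k)$ and $(\lambda_kx_{k+1})$ have $\|\cdot\|_T$-norm at most $P$. The condition $\eta\le\bar\eta$ gives $\eta cP^2\le2\Delta+2LD^2$. In summary,
$$\frac{\tau N^2}{\sqrt\nu}\le A,\qquad\frac{R^2}{\sqrt\nu}\le2A+18\tau Q,\qquad cP^2\le2A+2Q.\tag{8}$$

Since $-p_k/\eta=(h_k+r_k+n_k)/s_k+\lambda_kx_{k+1}$,
$$\frac Q\tau=\frac{\sqrt\nu D^2}{\eta^2}\le4\Big(W+\frac{R^2+N^2}{\sqrt\nu}+cP^2\Big).\tag{9}$$
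Substituting (8) yields $(1-8\tau-72\tau^2)Q\le4\tau W+(4+16\tau)A$. As $\tau\le1/160$,
$$Q\le5\tau W+5A.\tag{10}$$

*Step 2: descent.* Smoothness gives
$$F(x_{k+1})\le F(x_k)+\langle h_k,p_k\rangle+L\|e_k\|\|p_k\|+\tfrac L2\|p_k\|^2.$$
Sum over $k$, and use Lemma 5, the bound $HP\le W/8+2cP^2$, and (8):
$$\sum_{k<T}\mathbb E\langle h_k,u_k\rangle\le\frac\Delta\eta+\frac{3LD^2}{2\eta}+HP\le\frac W8+5A+\frac{11}2Q .$$
The left side equals $W+\Gamma+\sum_k\mathbb E\langle h_k,r_k/s_k\rangle$. The last sum is at most $W/8+2R^2/\sqrt\nu$ in absolute value. By (8),
$$\tfrac34W\le9A+6Q+|\Gamma|.\tag{11}$$

*Step 3: the correlation term.* The first three terms of Lemma 7 are bounded respectively by
$$3\sqrt{QA}\le\tfrac32(Q+A),\qquad3\sqrt{\theta\tau WQ}\le\tfrac W8+18\theta\tau Q\le\tfrac W8+\tfrac Q2,\qquad\bar\beta\theta W\le\tfrac W8 .$$
Together with (11) and (10), this gives
$$\frac W2\le11A+8Q+\frac{BTY}{\sqrt\nu}\le51A+\frac W4+\frac{BTY}{\sqrt\nu}.$$
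Writing $\bar W=\sqrt\nu\,W/T$, we obtain
$$\bar W\le204\,\mathcal E+4BY.\tag{12}$$
Also, by (8) and (10),
$$\frac{L^2D^2+R^2+\sqrt\nu\,cP^2}T\lesssim\bar W+\mathcal E.\tag{13}$$

*Step 4: the four properties.* We have $Y^2\le H^2/T\le\kappa\bar W$, so (12) gives $\bar W\lesssim\mathcal E+\kappa B^2$. Moreover,
$$\|\nabla F(x_k)-h_k\|\le L\|e_k\|,\qquad\|\nabla F_k(x_k)-\nabla F(x_k)\|\le\|s_k\|_\infty\|\lambda_kx_k\|.\tag{14}$$
The left side of a) is therefore $\lesssim(H^2+L^2D^2+c^2P^2)/T\lesssim\kappa(\bar W+\mathcal E)$. This proves a).

Under the conditions of b),
$$\frac1T\sum_{k<T}\mathbb E\|s_k\|_\infty^2\le\nu+\frac1T\sum_{k<T}\sum_jw_{kj}\mathbb E\|g_j\|_\infty^2\le\nu+\frac{c_\infty^2}{\beta_2T}+\frac{H^2}T+\frac{\sigma^2}b\lesssim\nu .$$
Since $\|h_k\|^2\le\|s_k\|_\infty\langle h_k,h_k/s_k\rangle$, Cauchy–Schwarz gives $Y^2\lesssim\bar W$. Then (12) gives $\bar W\lesssim\mathcal E+B^2$. By (14), Cauchy–Schwarz and (13), the left side of b) is
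$$\lesssim Y+\frac{LD+\sqrt\nu P}{\sqrt T}\lesssim\sqrt{\mathcal E}+B.$$

Part c) follows from $m_k-h_k=r_k+n_k$, Lemma 5, (9), (13) and $N^2\le T\beta_1\sigma^2/b$.

For d), apply a) with a large universal $C$ and
$$\eta=\min\Big\{\bar\eta,\frac{b\sqrt\nu\,\epsilon^2}{C\kappa L\sigma^2}\Big\},\qquad T=\Big\lceil\frac{C\kappa}{\epsilon^2}\Big(\frac{\sqrt\nu\,\Delta}\eta+\frac{\sigma^2}{b\beta_1}\Big)\Big\rceil .$$
These choices give $\kappa\mathcal E\le2\epsilon^2/C$ and the stated bound on $Tb$. ∎

**Remark.** The usual argument bounds $|\Gamma|\le W/4+N^2/\sqrt\nu$ in (11). It gives a) and c) with $\kappa B^2$ replaced by $\beta_1\sigma^2/b$ and with $\theta$ replaced by $0$. This variant is the appropriate one in the range (2).

### C.2 Proof of Theorem 2

**Proof** The noise will push each coordinate uphill, into a region where the gradient is constant.

*Step 1: the instance.* Let $\delta=1/(2560K^4)$, where $K\ge1$ is the universal constant in (15) below. Put
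$$q=\frac{\hat\sigma^2}{3\hat c^2}\in\Big[\frac1{3b},\frac13\Big],\qquad\ell=\sqrt\delta\,\hat c,\qquad d=\Big\lfloor\frac{\sigma^2}{\hat\sigma^2}\Big\rfloor,\qquad Z=\ell\,(\mathrm{Bernoulli}(q)-q).$$
With $\varsigma^2=\mathbb EZ^2/b=\ell^2q(1-q)/b$, we have
$$\varsigma^2\le\delta\nu,\qquad\frac{\ell^2}{b^2}\le\frac92\varsigma^2,\qquad\frac\ell3\,\mathbb EZ^2\le\mathbb EZ^3\le\mathbb E|Z|^3\le\ell\,\mathbb EZ^2 .$$
Define
$$B_0=\frac{\bar\beta\ell\varsigma^2}{36b\nu}\le\delta\varsigma,\qquad\epsilon_0=\min\Big\{\delta B_0,\sqrt{L\Delta/d}\Big\},\qquad\varphi(x)=\int_{-\infty}^x\min\{\epsilon_0,(\epsilon_0+Lt)_+\}\,dt .$$
Let $f(x;\zeta)=\sum_{i=1}^d\varphi(x_i)+\langle\zeta,x\rangle$, where the coordinates of $\zeta$ are independent copies of $Z$.

Each sample is convex and $L$-smooth. Its gradient coordinates are bounded by $\epsilon_0+\ell\le2\ell\le c_\infty$. The variance is $d\,\mathbb EZ^2\le\sigma^2$, and the initial gap is $d\epsilon_0^2/(2L)\le\Delta$. Finally, $\sqrt d\,\epsilon_0\asymp\min\{\hat B,\sqrt{L\Delta}\}$.

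Whenever $x_{k,i}\ge0$, the $i$-th coordinates of $\nabla F(x_k)$ and $\nabla F_k(x_k)$ are both at least $\epsilon_0$. Since $\|\cdot\|\ge\|\cdot\|_1/\sqrt d$, it suffices to show $\mathbb P(x_{k,i}\ge0)\gtrsim1$. This is trivial for $k=0$. Fix $k\ge1$ and one coordinate, and drop the coordinate index. The $\xi_j$ are then i.i.d. scalars, and $0\le h_j\le\epsilon_0$.

*Step 2: the first batch.* Write $|\cdot|_p$ for the $L^p$ norm. Rosenthal's inequality gives $\mathbb E\xi_j^6\lesssim\varsigma^6+\varsigma^2\ell^4/b^4\lesssim\varsigma^6$. Apply it again, and use $|S|_2\le|S|_1^{2/5}|S|_6^{3/5}$. Every deterministic linear combination $S$ of the $\xi_j$ then satisfies
$$K^{-1}|S|_6\le|S|_2\le K|S|_1,\tag{15}$$
where $K$ is universal and does not depend on $\delta$.

The negative part of $\xi_0$ has mean at least $\varsigma/(2K)$. By the Paley–Zygmund and Chebyshev inequalities,
$$\mathbb P\Big(-6K\varsigma\le\xi_0\le-\frac\varsigma{4K}\Big)\ge\frac1{16K^2}-\frac1{36K^2}\ge\frac1{32K^2}.$$
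From now on, we condition on such a value of $\xi_0$. In particular, $\xi_0\le-B_0$.

*Step 3: the drift.* Define the moments of the noise alone:
$$m_l^\circ=\alpha_{l0}\xi_0+n_l,\qquad v_l^\circ=\sum_jw_{lj}\xi_j^2,\qquad s_l^\circ=\sqrt{v_l^\circ+\nu},\qquad X_l=\frac{\sqrt\nu\,n_l}{s_l^\circ}.$$
They satisfy $|m_l^\circ|_1\le6K\varsigma\le\sqrt\nu$ and $|v_l^\circ|_3\le36K^2\delta\nu\le\nu$.

For $1\le j\le l$, apply (7) conditionally on the other noises, with $w=w_{lj}$ and $a=(s_l^\circ)^2-w_{lj}\xi_j^2\ge\nu$. The bracket in (7) is at least $(\frac13-44\delta)\ell\,\mathbb EZ^2\ge\frac16\ell\,\mathbb EZ^2$. Jensen's inequality gives $\mathbb Ea^{-3/2}\ge(2\nu)^{-3/2}$. Hence $\sqrt\nu\,\mathbb E[\xi_j/s_l^\circ]\le-w_{lj}B_0/\bar\beta$, and (5) yields
$$\mathbb EX_l\le-(1-\alpha_{l0})B_0.$$

Pathwise, $|m_l-m_l^\circ|\le\epsilon_0$ and $|s_l-s_l^\circ|\le\epsilon_0$. Also, $\sqrt\nu/s_l^\circ\ge1-v_l^\circ/(2\nu)$ and $\xi_0\le-B_0$. Combining these facts gives
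$$\sqrt\nu\,u_l\le-B_0+(X_l-\mathbb EX_l)+J_l,\qquad J_l:=\epsilon_0\Big(1+\frac{|m_l^\circ|}{\sqrt\nu}\Big)+\frac{B_0v_l^\circ}{2\nu},$$
where $J_l\ge0$ and $\mathbb EJ_l\le20K^2\delta B_0$.

By (3), $x_k=-\sum_{l<k}\pi_lu_l$ with the deterministic weights $\pi_l=\eta_l\prod_{i=l}^{k-1}(1+\lambda_i\eta_i)^{-1}>0$. Thus $x_k\ge0$ whenever
$$\bar X:=\sum_{l<k}\pi_l(X_l-\mathbb EX_l)\le0\qquad\text{and}\qquad\sum_{l<k}\pi_lJ_l\le B_0\sum_{l<k}\pi_l.\tag{16}$$
By Markov's inequality, the second condition fails with probability at most $20K^2\delta=1/(128K^2)$.

*Step 4: the fluctuations.* We show that $\mathbb P(\bar X\le0)\ge1/(64K^2)$. If $k=1$, then $\bar X=0$. Otherwise, write $\bar X=S+V-\mathbb EV$, where
$$S=\sum_{l<k}\pi_ln_l,\qquad V=\sum_{l<k}\pi_ln_lt_l,\qquad t_l=\frac{\sqrt\nu}{s_l^\circ}-1 .$$
Replace one $\xi_j$, $j\ge1$, by an independent copy, and mark the new quantities with primes. The map $v\mapsto(1+v/\nu)^{-1/2}$ is $1/(2\nu)$-Lipschitz on $[0,\infty)$, so
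$$|n_lt_l-n_l't_l'|\le\alpha_{lj}|\xi_j-\xi_j'|\frac{(v_l^\circ)'}{2\nu}+w_{lj}|n_l|\frac{|\xi_j^2-\xi_j'^2|}{2\nu}.$$
Hölder's inequality with exponents $6$ and $3$, together with (15), gives
$$|V-V^{(j)}|_2\le36K^3\delta\Big(\varsigma\sum_l\pi_l\alpha_{lj}+\sum_lw_{lj}\pi_l|n_l|_2\Big).$$

Take the Euclidean norm over $j\ge1$. The first term in parentheses has norm exactly $|S|_2$. The matrix $(w_{lj})_{l,j\ge1}$ has row and column sums at most one, so its operator norm is at most one. The second term therefore has norm at most $(\sum_l\pi_l^2|n_l|_2^2)^{1/2}$. This is at most $|S|_2$, because the $n_l$ are nonnegatively correlated.

The Efron–Stein inequality now gives $|V-\mathbb EV|_2\le72K^3\delta|S|_2\le|S|_2/(2K)$. By (15), $|\bar X|_1\ge|S|_2/(2K)$ and $|\bar X|_2\le2|S|_2$. Since $\bar X$ is centered,
$$\tfrac12|\bar X|_1=\mathbb E\bar X_-\le|\bar X|_2\,\mathbb P(\bar X\le0)^{1/2},$$
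which proves the claim.

So (16) has conditional probability at least $1/(128K^2)$. With Step 2, we conclude that $\mathbb P(x_k\ge0)\ge1/(4096K^4)$. ∎

### C.3 Proof of Corollary 3

**Proof** For a), a small enough $C_1$ gives $B\le\epsilon/(C\kappa)$. Also $\bar\beta\theta=\mathcal O(\sqrt\epsilon)$, so Theorem 1 d) applies for small $\epsilon$. The converse follows from Theorem 2 and $\hat B\ge\bar\beta\sigma\min\{\sigma_\infty^2,\nu\}/(b^2\nu)$.

For b), part a) excludes all $b<b_0$ when $\epsilon$ is small. For $b\ge b_0$, Theorem 2 forces $B\lesssim\epsilon$, which is the lower bound on $b$. Conversely, take a large universal $C$ and
$$b=\Big\lceil C\sqrt{\frac{\bar\beta c_\infty\sigma_\infty\sigma}{\nu\epsilon}}\Big\rceil,\qquad\eta=\frac{b\sqrt\nu\,\epsilon^2}{CL\sigma^2},\qquad T=\Big\lceil\frac{C\sqrt\nu\,\Delta}{\eta\epsilon^2}\Big\rceil .$$
As $\epsilon\to0$, we have $b,T\to\infty$ and $\eta,\theta\to0$. Moreover, $B\le\epsilon/C^2$ and $\mathcal E\le2\epsilon^2/C+\mathcal O(\epsilon^4)$. All conditions of Theorem 1 b) thus hold for small $\epsilon$, and $Tb\lesssim\sigma^2L\Delta/\epsilon^4$. ∎

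### C.4 Proof of Theorem 4

**Proof** The proof of Theorem 2 does not depend on where the gradients are evaluated. The proof of Theorem 1 needs only that each query point is determined by earlier batches and that the query points satisfy Lemma 5.

Let $e_k'=z_k-x_k$. Substituting $-\eta u_k=p_k+\lambda_k\eta x_{k+1}$ in (4) gives
$$(1+\gamma^{-1}+\gamma_z^{-1}+\lambda_k\eta)\,e'_{k+1}=\gamma^{-1}e_{k+1}+\gamma_z^{-1}e_k'+(1-\gamma_z^{-1})p_k .$$
Let $E'=(\sum_{k=0}^T\mathbb E\|e_k'\|^2)^{1/2}$. The bound on $e_k$ in Lemma 5 is purely algebraic and still holds. Minkowski's inequality then gives $(1+\gamma^{-1})E'\le\gamma^{-1}D+D$. Hence $E'\le D$, and the increments of $z_k$ have $\|\cdot\|_T$-norm at most $3D$. ∎

## Appendix D. Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 5

**Proof** Substituting $-\eta_ku_k=p_k+\lambda_k\eta_kx_{k+1}$ in the update of $y_{k+1}$ gives
$$(1+\gamma+\gamma\lambda_k\eta_k)\,e_{k+1}=e_k+(\gamma-1)p_k .$$
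Let $E=(\sum_{k=0}^T\mathbb E\|e_k\|^2)^{1/2}$. Since $e_0=0$, Minkowski's inequality gives $(1+\gamma)E\le E+(\gamma-1)D$, so $E\le D$. The second claim follows from $y_{k+1}-y_k=p_k+e_{k+1}-e_k$. ∎

### D.2 Proof of Lemma 6

**Proof** Let $\phi(t)=(a+wt^2)^{-1/2}$ and $\psi(t)=t\phi(t)$. With $y=wt^2/a$, differentiation gives
$$\phi''(t)=\frac w{a^{3/2}}\cdot\frac{2y-1}{(1+y)^{5/2}},\qquad\psi'''(t)=-\frac{3w}{a^{3/2}}\chi(y),\qquad\chi(y)=\frac{1-4y}{(1+y)^{7/2}}.$$
Thus $|\phi''|\le wa^{-3/2}$, $|\chi|\le1$ and $|1-\chi(y)|\le8y$.

Write $\xi=\frac1b\sum_iZ_i$, and let $\varepsilon_i$ be independent uniform signs. Since $\psi$ is odd, $\mathbb E\psi(\frac1b\sum_i\varepsilon_iZ_i)=0$. Remove the signs one at a time. With $S_i=\frac1b(\sum_{j<i}Z_j+\sum_{j>i}\varepsilon_jZ_j)$, this gives
$$\mathbb E\psi(\xi)=\frac12\sum_{i=1}^b\mathbb E\big[\psi(S_i+Z_i/b)-\psi(S_i-Z_i/b)\big].$$

Let $U$ be an independent variable with density $\frac32(1-|t|)^2$ on $[-1,1]$. Taylor's formula reads
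$$\tfrac12[\psi(S+z)-\psi(S-z)]=z\psi'(S)+\tfrac{z^3}6\,\mathbb E_U\psi'''(S+Uz).$$
The linear term has mean zero, because $Z_i$ is centered and independent of $S_i$. Therefore
$$\mathbb E\psi(\xi)=-\frac w{2a^{3/2}b^3}\sum_{i=1}^b\mathbb E\Big[Z_i^3\,\chi\Big(\frac wa\Big(S_i+\frac{UZ_i}b\Big)^2\Big)\Big].\tag{17}$$
Given $Z_i$ and $U$, the square in (17) has mean at most $\mathbb EZ^2/b+\ell^2/b^2$. The bound $|1-\chi(y)|\le8y$ then proves (7).

The bound $|\chi|\le1$ in (17) proves (6) for $h=0$. For general $h$, use $\mathbb E\xi=0$ to write
$$\mathbb E[\xi\phi(h+\xi)]-\mathbb E\psi(\xi)=\mathbb E\big[\xi\big(\phi(h+\xi)-\phi(\xi)-\phi(h)+\phi(0)\big)\big].$$
The right side is at most $\sup|\phi''|\,|h|\,\mathbb E\xi^2$ in absolute value, which proves (6). ∎

### D.3 Proof of Lemma 7

**Proof** A batch $\mathcal B_j$ affects $\langle h_k,\xi_j/s_k\rangle$ not only through $\xi_j$, but also through $h_k$, through the later gradients in $s_k$, and through $g_j^2$ in $s_k$. We treat these three effects in turn.

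*Step 1: freezing the gradient.* Since $\sum_{j=1}^l\alpha_{kj}\xi_j=(1-\beta_1)^{k-l}n_l$, summation by parts gives
$$\Big\langle h_k,\frac{n_k}{s_k}\Big\rangle=\sum_{j=1}^k\alpha_{kj}\Big\langle h_j,\frac{\xi_j}{s_k}\Big\rangle+\sum_{l=1}^{k-1}(1-\beta_1)^{k-l}\Big\langle h_{l+1}-h_l,\frac{n_l}{s_k}\Big\rangle .$$
Sum over $k<T$ and take expectations. By Cauchy–Schwarz and Lemma 5, the second sum contributes at most $3LDN/(\beta_1\sqrt\nu)$ in absolute value.

*Step 2: freezing the later query points.* For $1\le j\le k$, define
$$\tilde s_{kj}=\Big(\nu+\sum_{l\le j}w_{kl}\,g_l^2+\sum_{l=j+1}^kw_{kl}\,g(y_j;\mathcal B_l)^2\Big)^{1/2}.$$
The reverse triangle inequality in each coordinate, followed by Assumption 1, gives
$$\|s_k-\tilde s_{kj}\|\le\Big(\sum_{l=j+1}^kw_{kl}\|g(y_l;\mathcal B_l)-g(y_j;\mathcal B_l)\|^2\Big)^{1/2}\le L\sum_{l=j}^{k-1}\|y_{l+1}-y_l\| .$$
Replacing $s_k$ by $\tilde s_{kj}$ in $\langle h_j,\xi_j/s_k\rangle$ changes it by at most $\nu^{-1}\|h_j\xi_j\|\,\|s_k-\tilde s_{kj}\|$.

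Each coordinate of a single-sample gradient has variance at most $\sigma_\infty^2$. Hence $\mathbb E\|h_j\xi_j\|^2\le\sigma_\infty^2\mathbb E\|h_j\|^2/b$. Group the pairs by the lag $t=k-j$, and use Cauchy–Schwarz and Lemma 5. The total change is at most
$$\sum_{t\ge0}\beta_1(1-\beta_1)^t\cdot\frac{\sigma_\infty H}{\nu\sqrt b}\cdot3tLD\le\frac{3L\sigma_\infty HD}{\beta_1\nu\sqrt b}.$$

*Step 3: the direct effect.* Condition on all batches except $\mathcal B_j$. This fixes $y_j$, $h_j$ and the vector $a=\tilde s_{kj}^2-w_{kj}g_j^2\ge\nu$, and it leaves the samples in $\mathcal B_j$ i.i.d.

Let $Z^{(i)}$ be the $i$-th coordinate of the single-sample noise at $y_j$, and let $\sigma_i^2$ be its variance. Then $\sum_i\sigma_i^2\le\sigma^2$ and $\sigma_i\le\sigma_\infty$. Since $|Z^{(i)}|\le2c_\infty$, we also have $\mathbb E|Z^{(i)}|^3\le2c_\infty\sigma_\infty\sigma_i$. Apply (6) in each coordinate and use $\sum_i|h_{j,i}|\sigma_i\le\sigma\|h_j\|$:
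$$\Big|\mathbb E\Big\langle h_j,\frac{\xi_j}{\tilde s_{kj}}\Big\rangle\Big|\le\frac{w_{kj}}{\nu^{3/2}}\Big(\frac{\sigma_\infty^2}b\,\mathbb E\|h_j\|^2+\frac{c_\infty\sigma_\infty\sigma}{b^2}\,\mathbb E\|h_j\|\Big).$$
Multiplying by $\alpha_{kj}$ and summing with (5) gives the last two terms of the lemma. ∎
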